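# Decoupling of Gaussian Vectors and Spectral Conditions for Time-Dependent Uniform Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

Let $\xi_1,\dots,\xi_n$ be jointly Gaussian, each standard in $\mathbf R^d$, and let $p$ be the operator norm of their covariance matrix. It is shown that every centered Banach space valued sum $\sum f_j(\xi_j)$ is dominated in the convex order by $C_d\,p$ times the corresponding symmetrized sum of independent terms. The functions $f_j$ may all be different, the covariance is arbitrary, and the dependence on $p$ is optimal. Three necessary and sufficient conditions follow for a real stationary Gaussian sequence to inherit uniform laws of large numbers in mean from independent sampling. It inherits all time-homogeneous laws if and only if its spectral measure is continuous, all uniformly bounded time-dependent laws if and only if this measure is absolutely continuous, and all time-dependent laws if and only if it has a bounded density. Index sets are countable, and no entropy or smoothness condition is imposed.

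*AMS subject classifications.* Primary 60E15, 60G15, 60B12. Secondary 60F25, 60G10.
*Key words and phrases:* Gaussian vector, uniform law of large numbers, decoupling, convex order, spectral measure, paving, spread measure.

## 1. Introduction

Let $\xi=\{\xi_j\mid j\ge1\}$ be a sequence of random variables with a common law $\mu$, let $T$ be a countable set, and let $f_j(\cdot,t)$ have $\mu$-mean zero for $j\ge1$ and $t\in T$. Writing $\|\cdot\|_T$ for the supremum norm, we consider the uniform law of large numbers:

$$E\,\Big\|\frac1n\sum_{j=1}^n f_j(\xi_j)\Big\|_T\to0 . \tag{1}$$

For independent variables and $f_j=f$ this law is characterized in [22] and [26]. In the independent case even the order of the expectation is understood, see [4] and [23].

For stationary ergodic sequences and $f_j=f$, Peskir and Weber [21] proved under an integrable envelope that (1) is equivalent to almost sure convergence, to eventual total boundedness in mean, and to eventual tightness. These criteria are expressed through the dependent averages themselves, so they do not say which kinds of dependence leave the independent theory intact. The central example recalled in [21] is the Gaussian one, where ergodicity can be read from the spectral measure. Our purpose is to read the uniform law from it as well.

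Let $\mu$ be the standard Gaussian law on $\mathbf R^d$, and let $X_1,X_2,\dots$ be independent with law $\mu$. Let $\xi_1,\dots,\xi_n$ be jointly Gaussian with marginals $\mu$ and covariance matrix $R$. Our main result (Theorem 1) implies:

$$E\,\Big\|\sum_{j=1}^n f_j(\xi_j)\Big\|_T\le C_d\,\|R\|\;E\,\Big\|\sum_{j=1}^n f_j(X_j)\Big\|_T . \tag{2}$$

More precisely, the indices split into $O(\|R\|)$ sets, on each of which the comparison holds with a constant depending only on $d$. With random signs on the right side it holds for every convex function. For $f_j=f$ it follows that the sample is worth at least $n/\|R\|$ independent observations, up to a constant, for every class at once (Corollary 6). For real stationary sequences we obtain the following exact conditions (Theorem 8).

| Uniform laws inherited from independent sampling | Spectral measure |
|---|---|
| all time-homogeneous ones | is continuous |
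| all uniformly bounded time-dependent ones | is absolutely continuous |
| all time-dependent ones | has a bounded density |

Here "time-dependent" allows triangular arrays. We do not prove an inequality reverse to (2).

Earlier results restrict either the dependence or the class. Nobel and Dembo [19] transferred time-homogeneous uniform laws to absolutely regular sequences, and Nobel [18] showed that the independent criteria fail for general ergodic ones. A Gaussian sequence with a bounded spectral density may be deterministic, and then [19] does not apply. Adams and Nobel [1] and van Handel [24] allow every ergodic sequence, for Vapnik–Chervonenkis and universal Glivenko–Cantelli classes respectively. Sharp rates for Vapnik–Chervonenkis classes under Dobrushin's condition are given in [8]. The Gaussian results known to us concern half-lines [9], [10], [12], or classes satisfying entropy conditions [3], [5], [6].

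The closest predecessor of (2) is the decoupling inequality of Klein, Landau and Shucker [13], extended by Chen, Dafnis and Paouris [7]. It compares exponential moments of a single real sum. For linear $f_j$, inequality (2) is classical.

The difficulty is that both sides of (2) have exactly the same marginals. Even if $R$ is close to the identity, the density of $k$ coordinates with respect to $\mu^k$ is usually unbounded, and the $f_j$ may live where it is large. We select coordinates so that, whenever this density is large on selected coordinates, some unselected ones take values improbable enough to compensate (Proposition 3). A coupling then places most of the selected values inside a bounded number of independent samples (Proposition 4).

These two propositions are the new part of the proof. The second belongs to the circle of the spread lemma [2], [11] and its weighted relative [20], and each of its stages uses the planting and second moment argument of [17]. We also rely on the paving theorems of [16] and the decomposition theorem of [4] and [23]. The passage from suprema to the convex order follows an idea of Liu [15] and van Handel [25].

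## 2. Preliminary facts

Throughout, $\varepsilon_j$ are independent symmetric signs, independent of everything else, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes constants depending at most on $d$, unless otherwise indicated. For $y\in(\mathbf R^d)^n$ and $I\subset[n]$ we write $y_I$ for the restriction of $y$ to $I$, extended by zeros when convenient. The Euclidean norm is $|\cdot|$. The facts below will be quoted as (2.1)–(2.7).

(1) *(Paving; [16], Corollary 1.5 and Theorem 6.1)*

If $\sum_i u_iu_i^*=\mathrm{Id}$ and $|u_i|^2\le a$, then for every $r$ the indices can be partitioned into $r$ sets $J$ with $\|\sum_{i\in J}u_iu_i^*\|\le(r^{-1/2}+a^{1/2})^2$. By adding short vectors, the same holds if $\sum_iu_iu_i^*\le\mathrm{Id}$.

Moreover, for every $a>0$ there is $r(a)$ such that the indices of any Hermitian matrix $H$ with zero diagonal can be partitioned into $r(a)$ sets $J$ whose principal submatrices satisfy $\|H_J\|\le a\|H\|$.

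(2) *(Gaussian Hölder inequality; [7], Theorem 1)*

If $\xi_1,\dots,\xi_n$ are jointly Gaussian with marginals $\mu$ and $\|R\|\le2$, then $E\prod_j g_j(\xi_j)\le\prod_j\|g_j\|_{L^2(\mu)}$ for all measurable $g_j\ge0$.

(3) *(Decomposition of random series; [23], Section 11.10, building on [4])*

Let $T$ be finite, let $f_j(\cdot,t_0)=0$ for some $t_0$ and all $j$, and suppose $S=E\|\sum_j\varepsilon_jf_j(X_j)\|_T<\infty$. Then $f_j=g_j+u_j$, where

$$\gamma_2(T,\rho_2)+\gamma_1(T,\rho_\infty)\le CS,\qquad E\max_t\sum_j|u_j(X_j,t)|\le CS .$$

Here $C$ is universal, $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals, and

$$\rho_2(s,t)^2=\sum_j\|g_j(\cdot,s)-g_j(\cdot,t)\|_{L^2(\mu)}^2,\qquad \rho_\infty(s,t)=\max_j\|g_j(\cdot,s)-g_j(\cdot,t)\|_{L^\infty(\mu)} .$$

If the summands are given only as random functions, one realizes the decompositions independently for different $j$ and conditions on $X_j$. By Jensen's inequality the bounds are preserved.

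(4) *(Chaining; [23], Section 4.5)*

Let $\{Z_t\}$ be a centered process on a finite set. If $Ee^{\lambda(Z_s-Z_t)}\le e^{2\lambda^2\rho_2(s,t)^2}$ whenever $4|\lambda|\rho_\infty(s,t)\le1$, then $E\max_tZ_t\le C(\gamma_2(T,\rho_2)+\gamma_1(T,\rho_\infty))$.

(5) *(Contraction and symmetrization; [14], Chapters 4 and 6)*

For 1-Lipschitz functions $\varphi_j$ and a bounded set of vectors $h$ we have $E\sup_h\sum\varepsilon_j\varphi_j(h_j)\le E\sup_h\sum\varepsilon_jh_j$. For independent centered $Y_j$ we have $E\|\sum\varepsilon_jY_j\|\le2E\|\sum Y_j\|$.

(6) *(Gaussian concentration)*

If $\zeta$ is Gaussian with covariance at most $2\,\mathrm{Id}$ and $G$ is 2-Lipschitz, then $P\{G(\zeta)\ge EG(\zeta)+v\}\le e^{-v^2/16}$ for $v\ge0$.

(7) *(Stationary sequences)*

Let $\xi$ be a real stationary standard Gaussian sequence with spectral measure $\sigma$. Let $R_n$ be the covariance matrix of $n$ consecutive terms and put $p_n=\|R_n\|$. Since $\langle b,R_nb\rangle=\int|\sum b_je^{ij\lambda}|^2\sigma(d\lambda)$, the increasing sequence $p_n$ is bounded if and only if $\sigma$ has a bounded density. By Wiener's lemma, $n^{-2}\operatorname{tr}R_n^2\to\sum_\lambda\sigma(\{\lambda\})^2$. In particular $p_n=o(n)$ if $\sigma$ is continuous.

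We finally fix some constants. Put $\theta=1/102$ and $\kappa=4\sum_{m\in\mathbf Z^d}|m|^2e^{-|m|^2/16}$. Choose $\delta=\delta(d)>0$ such that

$$\delta\le\theta,\qquad(1-\delta)^{-d/2}\le2,\qquad\big(4+\sqrt{3d^3}\,\big)\delta\le1/5,\qquad\kappa\delta^2\le1/50 . \tag{8}$$

A jointly Gaussian family with marginals $\mu$ is called *nearly independent* if $\|R-\mathrm{Id}\|\le\delta$. Several independent copies of such a family together form a nearly independent family.

## 3. Decoupling and the uniform law of large numbers in the Gaussian case

We begin with the main result. Its proof uses an inequality for non-negative functions, which is established in the three propositions that follow it.

**Theorem 1.**

*For every $d$ there is a constant $C_d$ with the following property. Let $\xi_1,\dots,\xi_n$ be jointly Gaussian, each standard in $\mathbf R^d$, and let $p=\|R\|$. Then $[n]$ has a partition into at most $C_d\,p$ sets, depending only on $R$, such that each set $J$ of the partition satisfies*

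$$E\,\Phi\Big(\sum_{j\in J}f_j(\xi_j)\Big)\le E\,\Phi\Big(C_d\sum_{j\in J}\varepsilon_jf_j(X_j)\Big) \tag{1}$$

*for every separable Banach space $B$, all Bochner integrable $f_j:\mathbf R^d\to B$ with $\mu$-mean zero, and every continuous convex $\Phi:B\to\mathbf R$. Consequently:*

$$E\,\Phi\Big(\sum_{j=1}^nf_j(\xi_j)\Big)\le E\,\Phi\Big(C_d^2\,p\sum_{j=1}^n\varepsilon_jf_j(X_j)\Big). \tag{2}$$

*If $T$ is countable and the real functions $f_j(\cdot,t)\in L^1(\mu)$ have mean zero, then:*

$$E\,\Big\|\sum_{j=1}^nf_j(\xi_j)\Big\|_T\le2C_d^2\,p\;E\,\Big\|\sum_{j=1}^nf_j(X_j)\Big\|_T . \tag{3}$$

**Proof.** We first construct the partition. Let $R^{\alpha\beta}$ be the $n\times n$ matrix of covariances between the coordinates $\alpha$ and $\beta$. The matrix $\Gamma=d^{-1}\sum_\alpha R^{\alpha\alpha}$ has unit diagonal and norm at most $p$. Apply the first part of (2.1), with $r=\lceil p\rceil$, to vectors with Gram matrix $\Gamma/p$. This gives $\lceil p\rceil$ sets $J$ with $\|\Gamma_J\|\le4$, and hence $\|R_J^{\alpha\beta}\|\le4d$ for all $\alpha,\beta$.

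The $d^2$ blocks of $R_J-\mathrm{Id}$ have zero diagonal and norm at most $4d$. Write each as $H+iH'$ with $H,H'$ Hermitian, pave these matrices with $a=\delta/(8d^2)$, and take a common refinement. In all we obtain at most $Cp$ sets, and $\xi$ is nearly independent on each of them.

For (1) we may therefore assume that $J=[n]$ and that $\xi$ is nearly independent. We claim that for finite $T$ and centered real functions:

$$E\max_t\sum_jf_j(\xi_j,t)\le C\,E\max_t\sum_j\varepsilon_jf_j(X_j,t). \tag{4}$$

Subtracting $f_j(\cdot,t_0)$ changes neither side, so assume that these functions vanish. Then the number $S$ in (2.3) is at most twice the expectation on the right. Write $f_j=g_j+u_j$ as in (2.3). Proposition 2 below gives

$$E\max_t\sum_j\Big(u_j(\xi_j,t)-\int u_j(\cdot,t)\,d\mu\Big)\le CS .$$

Let $v_j$ be the centered version of $g_j(\cdot,s)-g_j(\cdot,t)$. If $4|\lambda|\rho_\infty(s,t)\le1$, then $|2\lambda v_j|\le1$. By (2.2) and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ we get

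$$E\exp\Big(\lambda\sum_jv_j(\xi_j)\Big)\le\prod_j\big(Ee^{2\lambda v_j(X_j)}\big)^{1/2}\le e^{2\lambda^2\rho_2(s,t)^2}.$$

Thus (2.4) bounds the expected maximum of the centered sums of the $g_j$ by $CS$, and (4) follows.

Next let $\Phi(b)=\max_{t\in T}(\ell_t(b)+m_t)$, where $T$ is finite and $\ell_t\in B^*$. Put $U=\sum f_j(\xi_j)$ and $V=C\sum\varepsilon_jf_j(X_j)$, with $C$ from (4). Let $\tau$ attain the maximum defining $\Phi(U)$, and put $\bar m=Em_\tau$. For $a>0$ let $T_N$ consist of the sequences $(t_1,\dots,t_N)$ with $N^{-1}\sum_r m_{t_r}\ge\bar m-a$. Applying (4) to $N$ independent copies of $\xi$, we find:

$$E\max_{T_N}\frac1N\sum_{r=1}^N\ell_{t_r}(U_r)\le E\max_{T_N}\frac1N\sum_{r=1}^N\ell_{t_r}(V_r)\le E\Phi(V)-\bar m+a .$$

The sequence $(\tau_1,\dots,\tau_N)$ belongs to $T_N$ with probability tending to one, and the averages of the $\|U_r\|$ are uniformly integrable. So the lower limit of the left side is at least $E\ell_\tau(U)=E\Phi(U)-\bar m$. Hence $E\Phi(U)\le E\Phi(V)$. Every continuous convex function on $B$ is an increasing limit of functions of this form, which proves (1).

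If the partition has $m$ sets, then $\Phi(\sum_JU_J)\le m^{-1}\sum_J\Phi(mU_J)$. Apply (1) to each term. Adding independent centered terms, or enlarging the constant, can only increase the resulting expectations. This gives (2). Inequality (3) follows from (2.5) for finite $T$, and then from monotone convergence. $\square$

**Proposition 2.**

*Let $\xi_1,\dots,\xi_n$ be nearly independent, let $T$ be finite, and let $f_j(\cdot,t)\in L^1(\mu)$ be non-negative. Put $F(x)=\max_t\sum_jf_j(x_j,t)$. Then $EF(\xi)\le C\,EF(X)$.*

**Proof.** Both sides are continuous under $L^1(\mu)$-approximation of the functions. We may thus suppose that they are constant on the cells of a partition of $\mathbf R^d$ into $N$ sets of equal measure. Let $\eta_j\in[N]$ be the number of the cell containing $\xi_j$. Let $\tau=\tau(\eta)$ attain the maximum in $F(\xi)$, and put $a_j=f_j(\xi_j,\tau)$.

We use the sets $V_0,\dots,V_3$ and the families $\mathcal A_k$ of Proposition 3. One of the four sets, say $V$, satisfies $\sum_{j\in V}a_j\ge F(\xi)/4$. Order $V$ by decreasing $a_j$ and cut it into consecutive blocks $W_0,W_1,\dots$ of sizes $k_r=20^r$, disregarding an incomplete last block. Let $\alpha_r$ be the least weight in $W_r$. Each block after the first, complete or not, has total weight at most $20k_r\alpha_r$, where $W_r$ is its predecessor. Therefore

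$$\sum_{j\in V}a_j\le21\sum_rk_r\alpha_r .$$

Given $U\subset V$, call $r$ *good* if

$$|U\cap W_r|\ge k_r/2\qquad\text{and}\qquad U\cap(W_0\cup\dots\cup W_r)\in\mathcal A_{2k_r}.$$

For a uniformly random $U$ these conditions have probabilities at least $1/2$ and $3/4$. So each $r$ is good with probability at least $1/4$, and some $U$ satisfies:

$$\sum_{r\ \mathrm{good}}k_r\alpha_r\ge F(\xi)/336 . \tag{1}$$

Take the first such $U$ in a fixed order. Put $J_r=U\cap W_r$ for good $r$, and $J_r=\emptyset$ otherwise.

If $J_r\ne\emptyset$, then every subset of $J_0\cup\dots\cup J_r$ belongs to $\mathcal A_{2k_r}$. By Proposition 3 the hypothesis of Proposition 4 therefore holds, with $L^2$ in place of $L$. With probability at least $9/10$, the resulting coupling matches at least $k_r/4$ indices of every non-empty $J_r$ with one of $2K$ independent copies $X^1,\dots,X^{2K}$ of $X$, cell for cell. On this event (1) gives $\sum_cF(X^c)\ge F(\xi)/1344$. Thus, with $K'=2688K$ and $\lambda>0$:

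$$P\{F(\xi)>\lambda\}\le\frac1{10}+2K\,P\{F(X)>\lambda/K'\}. \tag{2}$$

Suppose that $\rho=P\{F(\xi)>\lambda\}>0$, and let $m=\lceil1/\rho\rceil\le2/\rho$. The maximum of $F$ over $m$ independent copies of $\xi$ is a functional of the same kind, so (2) applies to it. We obtain

$$1-e^{-1}\le\frac1{10}+2Km\,P\{F(X)>\lambda/K'\},$$

and so $\rho\le8K\,P\{F(X)>\lambda/K'\}$. Integration in $\lambda$ completes the proof. $\square$

The next proposition contains the Gaussian part of the argument.

**Proposition 3.**

*Let $\xi_1,\dots,\xi_n$ be nearly independent. There exist a partition $V_0,V_1,V_2,V_3$ of $[n]$ and families $\mathcal A_k$ $(k\ge1)$ of subsets of $[n]$, all depending measurably on $\xi$, with the following properties.*

(i) *Every $\mathcal A_k$ is closed under taking subsets.*

(ii) *If $W$ is contained in one of the four sets and $|W|\le k$, then at least three quarters of the subsets of $W$ belong to $\mathcal A_k$.*

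(iii) *For every $I\subset[n]$ and every Borel set $D\subset(\mathbf R^d)^I$ we have $P\{I\in\mathcal A_k,\ \xi_I\in D\}\le L^k\mu^I(D)$, where $L\ge1$ depends only on $d$.*

**Proof.** Put $A=R-\mathrm{Id}$, and denote its $d\times d$ blocks by $A_{ij}$, so that $A_{ii}=0$. Put $a_{ij}=\|A_{ij}\|$ and $w_i=|\xi_i|^2$. Note that $\sum_ja_{ij}^2\le d\delta^2$. Let $q_I$ be the density of $\xi_I$ with respect to $\mu^I$.

*Step 1: a density estimate.* Let $x$ be supported on $I$ and $z$ off $I$. We claim:

$$q_I(x)\,P\{\langle z,\xi\rangle\ge|z|^2\mid\xi_I=x\}\le2^{|I|}\exp\Big(-\tfrac12|z|^2+\tfrac12\langle x+z,A(x+z)\rangle\Big). \tag{1}$$

Tilting the law of $\xi$ by $e^{\langle v,\xi\rangle}$ changes only its mean, and the normalizing constant is $e^{\langle v,Rv\rangle/2}$. By (2.8) the Lebesgue density of $\xi_I$ under the tilted law is everywhere at most $2^{|I|}(2\pi)^{-d|I|/2}$. Take $v=x+z$. On the event in question $\langle v,\xi\rangle\ge|x|^2+|z|^2$, and (1) follows. In particular:

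$$q_I(x)\le2^{|I|}e^{\delta|x|^2/2}. \tag{2}$$

*Step 2: the partition.* We choose numbers $\phi_{ij}=\phi_{ji}$ subject to

$$0\le\phi_{ij}\le c_{ij}:=a_{ij}^2w_iw_j\min(w_i,w_j),\qquad\sum_j\phi_{ij}\le w_i .$$

Starting from zero, go through the pairs in a fixed order and give each the largest value still allowed. Call $i$ *saturated* if $\sum_j\phi_{ij}=w_i$. If neither $i$ nor $j$ is saturated, then $\phi_{ij}=c_{ij}$.

Next split $[n]$ into two sides so as to maximize the sum of $\phi_{ij}$ across the split. For every $i$, at least half of $\sum_j\phi_{ij}$ then comes from the opposite side.

Let $V_0=\{i\mid|\xi_i|<2\sqrt d\,\}$. Among the remaining indices, let $V_1$ and $V_2$ be the saturated ones on the two sides, and let $V_3$ be the unsaturated ones. For $i\in V_3$, the sum of $a_{ij}^2w_iw_j$ over those $j\in V_3$ with $w_j\ge w_i$ is at most $1$. Hence:

$$\sum_{i,j\in W}a_{ij}^2w_iw_j\le2|W|\qquad(W\subset V_3). \tag{3}$$

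*Step 3: the first three sets.* We show that

$$q_I(x)\,P\{I\subset V_s\mid\xi_I=x\}\le C^{|I|}\qquad(s=0,1,2). \tag{4}$$

For $s=0$ this follows from (2). For $s=1,2$ put $v_j=\sum_{i\in I}a_{ij}^2|x_i|^2$, so that $\sum_jv_j\le d\delta^2|x|^2$, and define

$$G(y)=\Big(\sum_{j\notin I}\min\big(|y_j|^2,\,v_j|y_j|^4\big)\Big)^{1/2}.$$

This function is 2-Lipschitz. We have $\sum_{i\in I}\phi_{ij}\le\min(w_j,v_jw_j^2)$. Summing over the opposite side, we see that $I\subset V_s$ implies $G(\xi)^2\ge|x|^2/2$.

Given $\xi_I=x$, the other coordinates equal $b+\zeta$, where $|b|\le2\delta|x|$ and $\zeta$ is centered Gaussian. The covariance of $\zeta$ is at most $2\,\mathrm{Id}$, and that of each $\zeta_j$ is at most $\mathrm{Id}$. Thus $E|\zeta_j|^4\le3d^2$ and $EG(\zeta)\le\sqrt{3d^3}\,\delta|x|$. By (2.8), the event $I\subset V_s$ forces $G(\zeta)\ge EG(\zeta)+|x|/2$. By (2.6) its conditional probability is at most $e^{-|x|^2/64}$. Together with (2) this gives (4).

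*Step 4: the families $\mathcal A_k$.* Let $W\subset V_3$, and let $\mathcal Y$ be the set of vectors $y$ supported on $W$ with $|y_i|\le|\xi_i|$ for all $i$. Define the *level* $\ell_j$ of $j\in W$ by $2^{\ell_j}\le|\xi_j|<2^{\ell_j+1}$. Write $y^{(\ell)}$ for the restriction of $y$ to $\{i\mid|\xi_i|<2^\ell\}$. For $j\in W$ put

$$h_j(y)=\langle\xi_j,(Ay)_j\rangle,\qquad h_j^{<}(y)=h_j\big(y^{(\ell_j)}\big),\qquad h_j^{\le}(y)=h_j\big(y^{(\ell_j+1)}\big).$$

The symbol $h^\star$ stands for any of these three linear maps. Let $\varphi_j(u)=\min\big((|u|-1)_+,\,\theta w_j\big)$. We call $U\subset W$ *balanced in $W$* if, for all three maps and all $y\in\mathcal Y$,

$$\sum_{j\in U}\varphi_j(h_j^\star(y))\le\sum_{j\in W\setminus U}\varphi_j(h_j^\star(y))+20|W| .$$

By (2.5), the Cauchy–Schwarz inequality and (3), taking expectations in the signs only,

$$E\sup_{y\in\mathcal Y}\sum_{j\in W}\varepsilon_j\varphi_j(h_j^\star(y))\le\sum_{i\in W}\Big(\sum_{j\in W}a_{ij}^2w_iw_j\Big)^{1/2}\le\sqrt2\,|W| .$$

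The three suprema are non-negative and $3\sqrt2<5$. By Markov's inequality, at least three quarters of the subsets of $W$ are balanced.

Let $\mathcal A_k$ consist of the following sets: the subsets of $V_0$, of $V_1$ or of $V_2$ with at most $k$ elements; and the subsets of sets which are balanced in some $W\subset V_3$ with $|W|\le k$. Then (i) and (ii) hold. In view of (4), it remains to prove (iii) for sets of the second kind.

*Step 5: a compensating vector.* Let $I\subset U$, where $U$ is balanced in $W$ and $|W|\le k$. Put $x=\xi_I$.

For $y\in\mathcal Y$ define $z^\star(y)\in(\mathbf Z^d)^n$ as follows. If $j\in W\setminus U$ and $|h_j^\star(y)|\ge1$, its $j$-th entry is $\xi_j$ with every coordinate rounded towards zero. All other entries vanish. Since $|\xi_j|\ge2\sqrt d$, each such vector $z$ satisfies $|\xi_j|/2\le|z_j|\le|\xi_j|$ on its support. It belongs to $\mathcal Y$, it is supported off $I$, and $\langle z,\xi\rangle\ge|z|^2$. Balancedness gives:

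$$\sum_{j\in I}\min\big(|h_j^\star(y)|,\,\theta w_j\big)\le4\theta|z^\star(y)|^2+21k . \tag{5}$$

Write $z(y)$ for the vector belonging to the map $h$ itself. If $|h_j(y)|>\theta w_j$, then $|h_j(y)|\le|(Ay)_j|^2/\theta$. Since $\delta\le\theta$, we also obtain:

$$\sum_{j\in I}|h_j(y)|\le4\theta|z(y)|^2+\theta|y|^2+21k . \tag{6}$$

We now build $I'\subset I$ level by level, in increasing order. Suppose that the part $I''$ of $I'$ below level $\ell$ has been chosen. The candidates are those $j\in I$ of level $\ell$ with $h_j(x_{I''})\le\theta w_j$. Add to $I''$ a set $H$ of candidates minimizing

$$\tfrac12\langle x_{I''\cup H},Ax_{I''\cup H}\rangle-\theta\sum_{j\in H}w_j ,$$

breaking ties in a fixed order. Put $x'=x_{I'}$ and $x''=x-x'$. These two vectors depend only on $I$ and $x$.

Compare $H$ with the sets obtained by adding or removing one candidate, and recall that $A_{jj}=0$. For $j\in I'$ we find that both $h_j^<(x')$ and $h_j^\le(x')$ are at most $\theta w_j$. For $j\in I\setminus I'$ at least one of them is at least $\theta w_j$.

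Let $z^1$ be the longest of the vectors $z^<(x')$, $z^\le(x')$ and $z(x'')$, and put $\Omega=4\theta|z^1|^2+21k$. By (5):

$$\langle x',Ax'\rangle=\sum_{j\in I'}\big(h_j^<(x')+h_j^\le(x')\big)\le2\Omega,\qquad\theta|x''|^2\le2\Omega . \tag{7}$$

Using (6) with $y=x''$, we deduce

$$\langle x,Ax\rangle=\langle x',Ax'\rangle+\langle x+x',Ax''\rangle\le2\Omega+2(\Omega+2\Omega)=8\Omega .$$

Put $z^{r+1}=z(z^r)$ as long as $|z(z^r)|^2>2|z^r|^2$. The norms are bounded, so the procedure stops at some $z$ with $|z|\ge|z^1|$ and $|z(z)|^2\le2|z|^2$. By (6) we have $\langle x,Az\rangle\le9\theta|z|^2+21k$. Since also $\langle z,Az\rangle\le\theta|z|^2$, we arrive at:

$$\langle x+z,A(x+z)\rangle\le51\theta|z|^2+210k=\tfrac12|z|^2+210k . \tag{8}$$

*Step 6: counting.* We exhibit a set $\mathcal Z$ of integer vectors, depending only on $I$, $x$ and $k$, which contains the vector $z$ of Step 5 and satisfies

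$$\sum_{z\in\mathcal Z}e^{-|z|^2/4}\le e^{Ck}. \tag{9}$$

Say that $z\in(\mathbf Z^d)^n$ is *attached* to $y$ if $|z_j|\,|(Ay)_j|\ge1/2$ on the support of $z$. Then $z(y)$ is attached to $y$. Bounding the indicator of this condition by $4|z_j|^2|(Ay)_j|^2$, we get

$$\sum_{z\ \text{attached to}\ y}e^{-|z|^2/16}\le\prod_j\big(1+\kappa|(Ay)_j|^2\big)\le e^{|y|^2/50}. \tag{10}$$

Let $\mathcal Z_1$ consist of the integer vectors of the following two types.

(a) For each $j$ in the support of $z$ there is $\ell\ge0$ with $2^\ell\le4|z_j|$ and $|z_j|\,|(Ax'^{(\ell)})_j|\ge1/2$.

(b) The vector $z$ is attached to $x''$, and $|x''|^2\le8|z|^2+42k/\theta$.

By construction and (7) we have $z^1\in\mathcal Z_1$. Since $|x'^{(\ell)}|^2\le4^\ell k$, the argument for (10) bounds the sum of $e^{-|z|^2/4}$ over type (a) by

$$\exp\Big(\sum_{m\in\mathbf Z^d}4|m|^2e^{-|m|^2/4}\sum_{\ell\ge0:\ 2^\ell\le4|m|}\delta^24^\ell k\Big)\le e^{Ck}.$$

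For type (b) we have $\frac3{16}|z|^2\ge\frac3{128}|x''|^2-k/\theta$. By (10) the corresponding sum is at most $e^{k/\theta}$.

Let $\mathcal Z_{r+1}$ consist of the vectors $z$ attached to some $y\in\mathcal Z_r$ with $|z|^2>2|y|^2$. These squared norms are integers, so $\frac3{16}|z|^2\ge\frac38|y|^2+\frac3{16}$. By (10),

$$\sum_{z\in\mathcal Z_{r+1}}e^{-|z|^2/4}\le e^{-3/16}\sum_{y\in\mathcal Z_r}e^{-|y|^2/4}.$$

Thus $\mathcal Z=\bigcup_r\mathcal Z_r$ satisfies (9).

Given $\xi_I=x$, the event that $I$ is of the second kind therefore implies $\langle z,\xi\rangle\ge|z|^2$ for some $z\in\mathcal Z$ which is supported off $I$ and satisfies (8). By (1) and (9), the conditional probability of this event, multiplied by $q_I(x)$, is at most

$$2^ke^{105k}\sum_{z\in\mathcal Z}e^{-|z|^2/4}\le e^{Ck}.$$

This proves (iii). $\square$

The bound just obtained has the factor $L^k$ rather than $L^{|I|}$, so it says little about small subsets of a large block. The following coupling shows that it is nevertheless sufficient.

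**Proposition 4.**

*For every $L\ge1$ there is an integer $K$ with the following property. Let $\eta$ be a random element of $[N]^n$, and let $J=(J_0,\dots,J_q)$ be random disjoint subsets of $[n]$ with $|J_r|\le k_r=20^r$. Suppose that for all $r$, all $I\subset[n]$ and all $x\in[N]^I$:*

$$P\{J_r\ne\emptyset,\ I\subset J_0\cup\dots\cup J_r,\ \eta_I=x\}\le L^{k_r}N^{-|I|}. \tag{1}$$

*Then $(\eta,J)$ can be coupled with an $n\times2K$ matrix $Z$ of independent uniform elements of $[N]$ so that the following holds with probability at least $9/10$. For every $r$, all but at most $k_r/4$ of the indices $i\in J_r$ have $\eta_i$ occurring in the $i$-th row of $Z$.*

**Proof.** Take $K\ge(25600L^2)^8$. We keep $Z$ fixed and modify a working matrix $Y$ of the same size, whose columns are divided into a left and a right half. An entry of $Y$ is *clean* if its value occurs in the same row of $Z$.

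A *state* is a quadruple $\omega=(\eta,J,D,c)$ with $D\subset[n]$ and $c:D\to[2K]$. It *fits* a matrix $y$ if $y(i,c(i))=\eta_i$ for all $i\in D$. Let $\nu(\omega)$ be $K^{-|D|}$ times the prescribed probability of the value $(\eta,J)$. At all times our random state will fit $Y$, its part $(\eta,J)$ will have the prescribed law, and

$$P\{\text{state}=\omega,\ Y=y\}\le\nu(\omega)\,N^{|D|-2Kn}. \tag{2}$$

Initially $Y=Z$, the pair $(\eta,J)$ is independent of $Z$, and $D=\emptyset$. We use two operations.

To *insert* a set $H$ disjoint from $D$ in a given half, choose $c(i)$ independently and uniformly in that half for $i\in H$, overwrite $Y(i,c(i))$ by $\eta_i$, and add $H$ to $D$. This preserves (2) whenever $H$ can be read from the new state. Indeed, the new columns contribute the factor $K^{-|H|}$, and summation over the overwritten values contributes $N^{|H|}$.

To *delete* a set $H\subset D$ whose columns lie in a given half, overwrite the entries $Y(i,c(i))$, $i\in H$, by fresh uniform values and remove $H$ from $D$. Under the same proviso this also preserves (2), the two factors now being $K^{|H|}$ and $N^{-|H|}$.

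For $r=0,\dots,q$ we carry out the following stage.

(a) Insert $J_r$ in the right half.

(b) Replace the state by a new sample from its conditional law given $Y$, independently of everything else.

(c) For the new state, let $H$ be the set of $i\in J_r$ for which $Y(i,c(i))$ is clean. Delete $J_r$, and then insert $H$ in the left half.

Step (b) preserves the joint law of the state and $Y$. By induction, before stage $r$ we have $D\subset J_0\cup\dots\cup J_{r-1}$, with all its columns in the left half. In (c) the set $H$ is therefore recovered as $D\cap J_r$, and (2) holds throughout.

Only clean values are ever written in the left half. So at the end of every stage, $\eta_i$ occurs in the $i$-th row of $Z$ for all $i\in D$. Stage $s$ creates at most $2k_s$ unclean entries. Before stage $r$ there are thus at most $2k_r/19<k_r/8$ of them.

Let $\omega$ and $\omega'$ be the states before and after (b). Let $Q(\omega)=\{(i,c(i))\mid i\in D\}$. We claim:

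$$P\{J_r\ne\emptyset,\ J_r'\ne\emptyset,\ |Q(\omega)\cap Q(\omega')|\ge k_r/8\}\le2\cdot40^{-k_r}. \tag{3}$$

Consider the states that are possible after (a) and have $J_r\ne\emptyset$. Given $(\eta,J)$, there are at most $2^{k_r}$ choices of $D$. Given $D$, each $c(i)$ has $K$ possible values. By (1), those states which contain $m$ specified positions with specified values have total $\nu$-mass at most

$$(2L)^{k_r}(KN)^{-m}. \tag{4}$$

The matrices $y$ with $P\{Y=y\}\le40^{-k_r}N^{-2Kn}$ have total probability at most $40^{-k_r}$. For the other matrices we use (2) and the conditional independence of $\omega$ and $\omega'$ given $Y$. Two states which agree on their common positions both fit exactly $N^{2Kn-|Q\cup Q'|}$ matrices. The remaining part of the probability in (3) is therefore at most

$$40^{k_r}\sum\nu(\omega)\nu(\omega')\,N^{|Q\cap Q'|},$$

where the sum extends over such pairs with $|Q\cap Q'|\ge k_r/8$. For fixed $\omega$ there are at most $4^{k_r}$ choices of $Q\cap Q'$. Apply (4) to $\omega'$, and then to $\omega$ with $m=0$. The last expression is at most

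$$40^{k_r}(16L^2)^{k_r}K^{-k_r/8}\le40^{-k_r},$$

and (3) is proved.

An unclean entry met in (c) either was unclean before the stage or was written in (a). By (3), after stage $r$ we thus have $|J_r\setminus D|\le k_r/4$ with probability at least $1-2\cdot40^{-k_r}$. Later stages preserve the law of $(J_r,D\cap J_r)$. Since $\sum_r2\cdot40^{-k_r}<1/10$, the final state has the required property. $\square$

**Remark 5.**

The factor $p$ in Theorem 1 has the right order. Let $\xi_1=\dots=\xi_n$, so that $p=n$. Let $f_j(\cdot,t)$ be the centered indicator of the $t$-th of $N$ cells of equal measure. As $N\to\infty$, the two expectations in (3) of that theorem tend to $n$ and to $1$.

Furthermore, if (2) of that theorem holds for a given $R$ with a constant $K$ in place of $C_d^2p$, then $p\le K^2$. This follows by taking linear $f_j$ and $\Phi(b)=b^2$. Hence a collection of Gaussian vectors, with $d$ fixed, admits a common decoupling constant if and only if its covariance matrices are bounded in norm.

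We turn to the uniform law. When all the functions coincide, the partition in Theorem 1 yields an effective sample size.

**Corollary 6.**

*Let $\xi_1,\dots,\xi_n$ and $p$ be as in Theorem 1, and put $m=\lceil n/p\rceil$. Let $T$ be countable, let $f(\cdot,t)\in L^1(\mu)$, and put $M(t)=\int f(\cdot,t)\,d\mu$. Then:*

$$E\,\Big\|\frac1n\sum_{j=1}^nf(\xi_j)-M\Big\|_T\le C\,E\,\Big\|\frac1m\sum_{j=1}^mf(X_j)-M\Big\|_T .$$

**Proof.** The sequence $s(k)=E\|\sum_{j\le k}(f(X_j)-M)\|_T$ is increasing and subadditive. By Theorem 1 and (2.5), a set $J$ of the partition contributes at most $Cs(|J|)\le C(1+|J|/m)s(m)$ to the expected norm of the centered sum. Since $p\le n$, there are at most $Cp\le2Cn/m$ sets. Adding their contributions and dividing by $n$ gives the result. $\square$

For real stationary sequences with non-negative correlations, the order of $m$ cannot be increased. Indeed, let $v_n$ be the variance of $\xi_1+\dots+\xi_n$. Then $np_n\le n\sum_{|j|<n}E\xi_1\xi_{1+|j|}\le v_{2n}\le4v_n$, so the single function $f(x)=x$ already has error of order at least $m^{-1/2}$.

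The freedom to vary $f_j$ with $j$ gives maximal inequalities, and through them almost sure laws.

**Corollary 7.**

*Let $\xi$ be a real stationary standard Gaussian sequence with a bounded spectral density, and put $p=\sup_np_n$. Let $T$ be countable, let the $f_j(\cdot,t)\in L^1(\mu)$ be centered, and let $b_n>0$. Then for every $m$:*

$$E\sup_{n\ge m}\frac1{b_n}\Big\|\sum_{j=1}^nf_j(\xi_j)\Big\|_T\le Cp\;E\sup_{n\ge m}\frac1{b_n}\Big\|\sum_{j=1}^nf_j(X_j)\Big\|_T .$$

**Proof.** Apply (3) of Theorem 1 to the functions $b_n^{-1}1_{\{j\le n\}}f_j(\cdot,t)$, indexed by the pairs $(t,n)$ with $m\le n\le N$, and let $N\to\infty$. $\square$

For the last result let $d=1$. An *array* consists of countable sets $T_n$ and centered functions $f_{nj}(\cdot,t)\in L^1(\mu)$, for $1\le j\le n$ and $t\in T_n$. It is *homogeneous* if $T_n$ and $f_{nj}$ depend neither on $n$ nor on $j$. It *obeys the uniform law along $\xi$* if

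$$E\,\Big\|\frac1n\sum_{j=1}^nf_{nj}(\xi_j)\Big\|_{T_n}\to0 .$$

We say that $\xi$ *inherits the uniform law* for a collection of arrays if every array of the collection which obeys it along $X$ also obeys it along $\xi$.

**Theorem 8.**

*Let $\xi$ be a real stationary standard Gaussian sequence with spectral measure $\sigma$. Then $\xi$ inherits the uniform law:*

(i) *for all homogeneous arrays, if and only if $\sigma$ is continuous;*

(ii) *for all uniformly bounded arrays, if and only if $\sigma$ is absolutely continuous;*

(iii) *for all arrays, if and only if $\sigma$ has a bounded density.*

**Proof.** (i) If $\sigma$ is continuous, then $n/p_n\to\infty$ by (2.7), and Corollary 6 applies. If $\sigma$ has an atom, take the single function $x^2-1$. Its averages have variance $2n^{-2}\operatorname{tr}R_n^2$, which has a positive limit. Their fourth moments are bounded, so they do not tend to zero in mean.

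(iii) Sufficiency follows from Theorem 1 and (2.7). If $\sigma$ has no bounded density, then $p_n\to\infty$. Let $b^n$ be a unit eigenvector of $R_n$ for the eigenvalue $p_n$, and put $f_{nj}(x)=np_n^{-1/2}b_j^nx$. The average is standard normal along $\xi$, while along $X$ it has variance $1/p_n$.

(ii) Let $\sigma$ be absolutely continuous, and let an array bounded by $1$ obey the uniform law along $X$. Fix $0<a<1/2$ and put $b=\sqrt{1-a^2}$. By truncating and rescaling the density of $\sigma$, we can write $\xi=b\zeta+a\eta$. Here $\zeta$ and $\eta$ are independent stationary standard Gaussian sequences, and $\zeta$ has a bounded spectral density.

Condition on $\eta$. Let $\mu_j$ be the law $N(a\eta_j,b^2)$, and let the $Y_j$ be conditionally independent with laws $\mu_j$. Apply Theorem 1 to $\zeta$ and to the functions $y\mapsto f_{nj}(by+a\eta_j)-\int f_{nj}\,d\mu_j$. With $K_a$ independent of $n$, and with the total variation norm in the last term, this gives

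$$E\Big\|\sum_jf_{nj}(\xi_j)\Big\|_{T_n}\le K_a\,E\Big\|\sum_j\varepsilon_jf_{nj}(Y_j)\Big\|_{T_n}+n\,E\|\mu_1-\mu\| . \tag{1}$$

We have $d\mu_j/d\mu\le b^{-1}e^{\eta_j^2/2}$. So if $|\eta_j|\le H$, then $\mu\ge\mu_j/D$ with $D=2e^{H^2/2}$. For these $j$ we can realize $X_j$ as equal to $Y_j$ on an independent event of probability $1/D$. Conditioning on the $Y_j$ and the signs, and using that omission of symmetric terms does not increase the expected norm, we obtain

$$E\Big\|\sum_j\varepsilon_jf_{nj}(Y_j)\Big\|_{T_n}\le D\,E\Big\|\sum_j\varepsilon_jf_{nj}(X_j)\Big\|_{T_n}+nP\{|\eta_1|>H\}.$$

The first term on the right is $o(n)$ by (2.5). Divide (1) by $n$, and let successively $n\to\infty$, $H\to\infty$ and $a\to0$. Since $E\|\mu_1-\mu\|\to0$, the array obeys the uniform law along $\xi$.

Conversely, suppose that $\sigma$ has a non-zero singular part $\sigma_s$. Write $\xi=\eta+\zeta$ with independent stationary Gaussian sequences, where $\eta$ has spectral measure $\sigma_s$. Then $c=E(\tanh\eta_1\,\operatorname{sign}\xi_1)>0$.

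Fix $0<a<1/2$. Some finite union of intervals, of total length at most $a^2$, carries all but $a^2$ of the mass of $\sigma_s$. For large $n$ it can be covered by at most $3an/2$ intervals of length $a/n$, with centers $\lambda_l$. Let $H_n\subset\mathbf R^n$ be spanned by the vectors $(\cos j\lambda_l)_{j\le n}$ and $(\sin j\lambda_l)_{j\le n}$. Then $\dim H_n\le3an$, and the spectral representation gives

$$E\operatorname{dist}\big((\eta_1,\dots,\eta_n),H_n\big)^2\le2a^2n .$$

Let $T_n$ be an $a\sqrt n$-net of the ball of radius $\sqrt n/a$ in $H_n$, with $|T_n|\le(3/a^2)^{3an}$. Put $f_{nj}(x,t)=\tanh(t_j)\operatorname{sign}x$.

Along $X$ the expected supremum of the absolute averages is at most $\sqrt{2n^{-1}\log(2|T_n|)}$, which is at most $C\sqrt{a\log(1/a)}$ for large $n$. Along $\xi$, the projection of $(\eta_1,\dots,\eta_n)$ on $H_n$ lies in the ball with probability at least $1-a^2$. On that event take the nearest point of the net. Since $\tanh$ is 1-Lipschitz and bounded by $1$, the expected supremum is at least

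$$c-\sqrt2\,a-a-a^2\ge c-4a .$$

Letting $a=a_n\to0$ sufficiently slowly, we obtain a uniformly bounded array which obeys the uniform law along $X$ but not along $\xi$. $\square$

In case (i) the sequence is ergodic, and the uniform law along $X$ forces an integrable envelope. By Corollary 5 and Remark 3 of [21], the inherited law then holds almost surely as well.
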